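# The Price of the Last Bit: Optimal ReLU Networks for Correctly Rounded Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network emulates a real function on a digital computer if it returns the correctly rounded value at every $q$-bit input. Kratsios, Zvigelsky and Hart showed that this is always possible with a few neurons per input point. We ask how much the regularity of the function lowers this cost, and we determine the answer up to constant factors.

For convex functions $[0,1]^d\to[0,1]$ and weights of precision $p>q$, the optimal number of parameters is $\Theta(M/p+\sqrt M)$, where $M=2^{qd(d+1)/(d+2)}$. For $C^r$ functions the same formula holds with $M=2^{qd}$, so higher smoothness gives no gain. After a random constant shift, smaller than the last bit, it holds with $M=2^{qd(d+1)/(d+r)}$.

The main tool is a locally decodable form of the Bárány–Vershik theorem on convex lattice polytopes. It also determines the worst-case Boolean circuit complexity of convex sets in every fixed dimension.

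## 1. Introduction

Approximation theory measures a network by its distance from a target function. Kratsios, Zvigelsky and Hart [KZH25] propose a stricter standard. They restrict the target $f$ to a grid of $q$-bit numbers, round its values to that grid, and require the network to equal the resulting function $\bar f_q$.

They give two ways of meeting this standard. A small circuit for $\bar f_q$, when one is known, can be replaced gate by gate with a small network. Otherwise, one can build an indicator for each grid point, which takes $O(2^{dq})$ parameters on $[0,1]^d$. Neither construction uses the shape of $f$.

> **Question 1.** Is a regular function cheaper to emulate exactly than an irregular one?

Approximation theorems do not settle this. Two arbitrarily close numbers can round differently, so an accurate approximant may still get the last bit wrong. For instance, a tiny smooth perturbation of the constant $1/2$ can be made to round down at any prescribed set of grid points. Convexity excludes this example, and so does a generic shift of the function. This leads to a quantitative question.

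> **Question 2.** How many parameters are needed to compute $\bar f_q$ when $f$ is convex, or when $f$ is a generic shift of a smooth function?

Theorems 1 and 2 answer Question 2 with matching upper and lower bounds. Both involve the exponent
$$\kappa_r=\frac{d(d+1)}{d+r},$$
with $r=2$ in the convex case. In one variable and with real weights, the worst convex function needs $\Theta(2^{q/3})$ parameters, while the worst $C^r$ function needs $\Theta(2^{q/2})$.

**Where the exponent comes from.** On a cube of side $h$, a polynomial determines a $C^r$ function to within about $h^r$. The uncertain region has volume $h^{d+r}$, so one expects it to contain $2^{q(d+1)}h^{d+r}$ grid points. This number is one when the number $h^{-d}$ of cubes is $2^{\kappa_rq}$. A random shift makes the expectation correct. For a given convex function it can be far off, because flat parts of the graph may pass close to very many grid points. Most of our work goes into handling this.

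**Remark 1 (Rounding modes).** We round down. Rounding to nearest, with ties upward, amounts to adding $2^{-q-1}$ to $f$, and the same proofs apply.

### 1.1 Related Literature

**Exact representation and memorization.** The best earlier bound that we know for our problem comes from memorizing the whole grid. The networks of Vardi, Yehudai and Shamir [VYS22] do so with $2^{dq/2}\operatorname{poly}(q)$ real parameters; see also [YY26]. For convex functions we lower the exponent $d/2$ to the optimal $\kappa_2/2$, with no polynomial factor. Our table look-ups use bit extraction [BMM98]. Our use of codes to build optimal circuits follows Lupanov's principle of local coding [Lup65].

**Approximation rates.** Describing a function to within $2^{-q}$ takes $\Theta(2^{qd/r})$ bits in the $C^r$ case [KT59], and $\Theta(2^{qd/2})$ bits in the Lipschitz convex case [Bro76]. Optimal ReLU approximation of smooth functions is studied in [Yar18, Sie23, Nag26], and rates derived from circuits in [KBK+26]. These results do not control the last bit.

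**Correct rounding.** In computer arithmetic, the difficulty of the last bit is called the table maker's dilemma. Work on it concerns particular functions, such as the exponential, and searches for their hardest inputs [LMT98, BH26]. The volume heuristic above is a version of the probabilistic model used there.

**Convex lattice polytopes.** The exponent $\kappa_2$ goes back to Jarník [Jar26] and Andrews [And63]. Answering a question of Arnold, Bárány and Vershik [BV92] showed that there are $\exp\Theta(V^{(n-1)/(n+1)})$ inequivalent $n$-dimensional lattice polytopes of volume at most $V$. For the plane, see [BP92, IKŽ94]. Thus the *amount of information* in a rounded convex function is essentially known. Lemma 1 below, and the description by facet vectors in Lemma 2, are from [BV92].

That description has to be decoded as a whole, by solving Minkowski's reconstruction problem [GH99]. A network of size $\sqrt M$ cannot afford to unpack $M$ bits. Our new step is a decomposition that permits local decoding and loses only a constant factor in length. The optimal membership data structures of [AFM17] are local, but they may err near the boundary.

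## 2. Preliminaries

### 2.1 Digital Computing

As in [KZH25], let $\mathbb R_q=\{a2^{-q}:a\in\mathbb Z,\ |a|<2^{2q+1}\}$. We also set $\mathbb R_\infty=\mathbb R$. Throughout, $N=2^q$ and $G_q=\mathbb R_q^d\cap[0,1]^d$. For $f:[0,1]^d\to[0,2]$, the *rounded function* is
$$\bar f_q(x)=\lfloor Nf(x)\rfloor/N,\qquad x\in G_q.$$

### 2.2 Networks and Table Algorithms

A *ReLU network* is a directed acyclic graph. Each hidden node applies $\sigma(u)=\max\{u,0\}$ to an affine function of its parents, and each output node is affine. The *size* is the number of nonzero weights and biases. The network has *precision* $p$ if these all lie in $\mathbb R_p$.

We write $S_{q,p}(f)$ for the least size of a network of precision $p$ that equals $\bar f_q$ on $G_q$. The case $p=q+1$ is the model of [KZH25].

A *table algorithm* is a deterministic multitape Turing machine with access to a binary string, its *table*. In one *read*, it names an address and a length and receives that window of consecutive bits. The length is charged to its running time.

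### 2.3 Notation

A *box* is a set $\prod_{j=1}^n\{0,\dots,a_j-1\}$. A *convex lattice set* is a finite set of the form $C\cap\mathbb Z^n$ with $C$ convex. For an integer $r\ge1$, the class $\mathcal F^r$ consists of the $C^r$ functions $[0,1]^d\to[0,1]$ whose partial derivatives of order at most $r$ are bounded by $1$. We put
$$\alpha_n=\frac{n-1}{n+1},\qquad \Lambda_p(M)=\frac Mp+\sqrt M .$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the dimension, on $r$, and on fixed small exponents $\eta,\varepsilon$. They never depend on $q$, $p$, or the function or set being represented.

## 3. Main Results

Our first result assumes no smoothness, no Lipschitz bound and no genericity.

**Theorem 1 (Convex Functions).** *For $d\ge1$, $q\ge1$ and $q+1\le p\le\infty$,*
$$\sup_{f:[0,1]^d\to[0,1]\ \mathrm{convex}}S_{q,p}(f)\ \asymp\ \Lambda_p\big(2^{\kappa_2q}\big).$$
*The upper bound also holds for concave functions.*

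One extra bit of precision therefore gives size $\Theta(2^{\kappa_2q}/q)$. Further precision lowers the size until it reaches $\Theta(2^{\kappa_2q/2})$, and real weights do no better.

For smooth functions, the answer depends on how the graph is placed against the grid.

**Theorem 2 (Smooth Functions).** *For $d,r,q\ge1$ and $q+1\le p\le\infty$:*

(i) $\displaystyle\sup_{f\in\mathcal F^r}S_{q,p}(f)\asymp\Lambda_p\big(2^{dq}\big)$;

(ii) $\displaystyle\sup_{f\in\mathcal F^r}\ \min_{0\le t<1}S_{q,p}\Big(f+\frac tN\Big)\ \asymp\ \sup_{f\in\mathcal F^r}\int_0^1S_{q,p}\Big(f+\frac tN\Big)dt\ \asymp\ \Lambda_p\big(2^{\kappa_rq}\big)$.

In the networks we construct, every node takes values in $\mathbb R_p$ on grid inputs. They thus run at their own precision without rounding or overflow.

| Class | Bits for error $2^{-q}$ | $M$ for exact emulation | Reference |
|---|---|---|---|
| Convex | $2^{qd/2}$ (if Lipschitz) | $2^{qd(d+1)/(d+2)}$ | Theorem 1 |
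| $C^r$ | $2^{qd/r}$ | $2^{qd}$ | Theorem 2(i) |
| $C^r$, best or random shift | $2^{qd/r}$ | $2^{qd(d+1)/(d+r)}$ | Theorem 2(ii) |

*Table 1. In each row, the optimal size of an exact emulator is $\Theta(\Lambda_p(M))$.*

Theorem 1 rests on the following geometric statement.

**Theorem 3 (Locally Decodable Convex Sets).** *For $n\ge2$ and $\eta>0$, there is a table algorithm with the following property. Every convex lattice subset $A$ of an $n$-dimensional box with $V$ points has a table of $O(V^{\alpha_n})$ bits. Given the side lengths and a point $x$ of the box, the algorithm decides whether $x\in A$ in time $O(V^\eta)$, using $O(1)$ reads.*

For cubes, no shorter tables are possible, up to a constant factor, even with unrestricted decoding (Appendix C.2).

The proof alternates two operations. If the box is thin, we slice $A$ into lattice hyperplanes. Otherwise we cover the boundary of $A$ by thin slabs, and we change lattice coordinates so that each slab fits in a much smaller box. Each operation increases the total of the quantities $V^{\alpha_n}$ by at most a constant factor. After boundedly many rounds, the pieces are small enough to be decoded whole.

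## 4. Applications

### 4.1 Convex Classifiers and Circuit Complexity

**Corollary 1 (Convex Sets).** *Let $n\ge2$, $p\ge q+1$ and $M=2^{qn(n-1)/(n+1)}$. Consider the indicator of a convex set, restricted to $\mathbb R_q^n\cap[0,1]^n$. In the worst case, its smallest network of precision $p$ has size $\Theta(\Lambda_p(M))$, and its smallest $\{\mathrm{AND}_2,\mathrm{OR}_2,\mathrm{NOT}\}$-circuit has $\Theta(M/q)$ gates.*

### 4.2 Parametric Dynamic Programming

Gate-by-gate emulation of a tropical circuit gives a network that grows with the circuit. If the costs depend on only a few parameters, there is a bound that does not.

**Corollary 2.** *Suppose the inputs of a $(\min,+)$-circuit are affine functions of $x\in[0,1]^d$, with arbitrary real coefficients, and its output $f(x)$ lies in $[0,1]$. Then $S_{q,p}(f)\lesssim\Lambda_p(2^{\kappa_2q})$ for all $p\ge q+1$, regardless of the size of the circuit.*

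This covers normalized parametric shortest-path and travelling-salesperson costs on graphs of any size.

### 4.3 One Function at All Precisions

**Corollary 3.** *Let $f\in\mathcal F^r$. For almost every $\tau\in[0,1]$, the bound $S_{q,p}(f+\tau)\lesssim\Lambda_p(q^22^{\kappa_rq})$ holds for all sufficiently large $q$ and all $p\ge q+1$.*

## 5. Conclusion

Exact emulation has different rates from approximation. Convexity lowers its worst-case cost, while higher smoothness does so only after a shift. In both cases we found the optimal network size up to constants, at every weight precision above that of the inputs.

**Future Work.** We have not optimized the depth or the dependence on $d$. We also do not determine the rate for unshifted functions that are both very smooth and uniformly convex. Their exponent lies between $d-1$ and $\kappa_2=d-1+2/(d+2)$. Indeed, by the pigeonhole principle, some shift of $|x|^2/(2d)$ maps at least $N^{d-1}/(2d)$ points of $G_q$ into $\mathbb R_q$, and tiny perturbations then round these values independently.

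## Appendix A. Proof of Theorem 3

### A.1 Frames

Let $A\subset\mathbb Z^n$ be a nonempty convex lattice set of affine dimension $k$. A *frame* for $A$ is an affine bijection $\phi:\mathbb Z^n\cap\operatorname{aff}A\to\mathbb Z^k$, together with a box containing $\phi(A)$. Let $V(A)$ be the least number of points in such a box. Put
$$\mu(A)=V(A)^{\alpha_k},$$
with the conventions $\alpha_0=0$ and $\mu(\emptyset)=0$.

**Lemma 1 (after [BV92]).** *If $D=\operatorname{conv}(A-A)$, then $V(A)\lesssim\#(D\cap\mathbb Z^n)$.*

*Proof.* Passing to the affine hull, we may assume $k=n\ge1$. The width $w(\xi)=\max_{x\in D}\xi\cdot x$ of $A$ is a norm, and its unit ball is the polar body $D^\circ$. By (E1) and (E2), the lattice $\mathbb Z^n$ has a basis $\xi_1,\dots,\xi_n$ with
$$\prod_jw(\xi_j)\lesssim\frac1{\operatorname{vol}D^\circ}\lesssim\operatorname{vol}D\lesssim\#(D\cap\mathbb Z^n).$$
In the coordinates $\xi_j\cdot x$, a translate of $A$ lies in a box with sides $w(\xi_j)+1$. Each $w(\xi_j)$ is a positive integer, so these sides are at most $2w(\xi_j)$. ∎

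If $A$ lies in a box with $V\ge2$ points, it follows that $V(A)\lesssim V$. An optimal frame then takes $O(\log V)$ bits to describe: list its side lengths, $k+1$ affinely independent points of $A$, and their images.

### A.2 Encoding a Whole Polytope

The decoder in the next proof is an integer version of the monotone method of Alexandrov and of Oliker and Prussner [OP88].

**Lemma 2.** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope whose vertices lie in a given box with $V$ points. Then $P$ has a code of $O(V^{\alpha_n}+\log V)$ bits, from which it can be recovered in time polynomial in $V$.*

*Proof.* We use induction on $n$. For $n=1$, list the endpoints. For $n\ge2$, order the coordinates so that $a_n$ is the longest side. Encode the projection $\Omega$ of $P$ onto the first $n-1$ coordinates by induction. It remains to encode the lower and upper boundaries of $P$ over $\Omega$. By symmetry, we treat only the lower one.

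**Step 1: Facet vectors.** For each lower facet, let $z_i$ be its outer unit normal multiplied by $(n-1)!$ times its $(n-1)$-volume. These vectors are pairwise non-parallel, and $z_{i,n}<0$.

The number $|z_{i,j}|$ is $(n-1)!$ times the volume of the projection of the facet along the $j$-th axis. Hence it is an integer, and $\sum_i|z_{i,j}|\le2(n-1)!\,V/a_j$. For the norm $\|z\|=\sum_ja_j|z_j|$, we obtain
$$\sum_i\|z_i\|\le H:=2\,n!\,V.$$

**Step 2: The code.** List the integer vectors with $z_n<0$ by increasing norm, breaking ties lexicographically. None has norm below $a_n$. For $R\ge a_n$, at most $\prod_j(2R/a_j+1)\le(3R)^n/V$ of them have norm at most $R$.

Let $t_1<\dots<t_F$ be the positions of the $z_i$ in this list, and put $M=V^{\alpha_n}$. Then $t_i\le(3\|z_i\|)^n/V$. Since $V^{1-1/n}=M^{1+1/n}$, Step 1 gives
$$\sum_i(t_i/M)^{1/n}\lesssim M.\tag{1}$$
At most $M$ of the $t_i$ are below $M$, so (1) implies $F\lesssim M$.

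Write each gap $\Delta_i=t_i-t_{i-1}$, where $t_0=0$, in a self-delimiting binary code of length $O(1+\ln\Delta_i)$. To bound the total length, let $\theta(t)=\min\{1,(M/t)^2\}$. Then
$$\ln\Delta_i\le\Delta_i\theta(t_i)+\ln\frac1{\theta(t_i)}\le\int_{t_{i-1}}^{t_i}\theta(t)\,dt+2n\,(t_i/M)^{1/n}.$$
By (1) and $\int_0^\infty\theta=2M$, the total is $O(M)$.

The support numbers $b_i^*=\max_{x\in P}z_i\cdot x$ are integers in $[-H,H]$. We store only $b_1^*$.

**Step 3: Decoding.** All $t_i$ are polynomially bounded, so the $z_i$ can be recovered by enumeration. Write $z_i=(z_i',z_{i,n})$. For $b\in\mathbb Z^F$, define
$$\ell_i^b(x)=\frac{z_i'\cdot x-b_i}{|z_{i,n}|},\qquad C_i(b)=\Big\{x\in\Omega:\ell^b_i(x)=\max_j\ell^b_j(x)\Big\}.$$
The gradients of the $\ell_i^b$ are distinct, so the cells $C_i(b)$ overlap in null sets. The lower boundary of $P$ is the graph of $\max_i\ell_i^{b^*}$. The cell $C_i(b^*)$ has the known volume $v_i=|z_{i,n}|/(n-1)!$.

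Start with $b_1=b_1^*$ and $b_i=H$ for $i>1$. As long as some cell has $\operatorname{vol}C_i(b)<v_i$, decrease that $b_i$ by one.

If $b\ge b^*$ and $b_i=b_i^*$, then $C_i(b)\supseteq C_i(b^*)$, so $b_i$ is not decreased. Thus $b\ge b^*$ throughout, and the process stops within $2HF$ steps. Each step takes polynomial time by (E4).

**Step 4: Correctness.** Suppose the process stops at $b\ne b^*$. Let $I$ be the set of indices maximizing $(b_i-b_i^*)/|z_{i,n}|$. Then $1\notin I$. Put
$$D^b=\max_{i\in I}\ell_i^b-\max_{i\notin I}\ell_i^b .$$
By the choice of $I$, we have $D^b\le D^{b^*}-\gamma$ for some $\gamma>0$.

The continuous function $D^{b^*}$ takes both signs on the convex body $\Omega$, because every cell $C_i(b^*)$ has positive volume. Hence $\{0<D^{b^*}<\gamma\}\cap\Omega$ has positive volume. Taking volumes inside $\Omega$,
$$\sum_{i\in I}\operatorname{vol}C_i(b)=\operatorname{vol}\{D^b\ge0\}<\operatorname{vol}\{D^{b^*}\ge0\}=\sum_{i\in I}v_i.$$
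Some cell is therefore too small, and the process has not stopped. This contradiction shows that it stops at $b^*$. ∎

### A.3 Splitting

**Lemma 3.** *Let $A$ be a convex lattice set of dimension $n\ge2$ in an $n$-dimensional box with $V$ points. There are $O(V^{\alpha_n/2})$ convex lattice subsets $A'\subseteq A$, called children, each with a label of $O(\log V)$ bits, such that:*

(a) $\sum_{A'}\mu(A')\lesssim V^{\alpha_n}$.

(b) *Every nonempty child has dimension less than $n$ or satisfies $V(A')\lesssim V^{5/6}$.*

(c) *From a point $x$ of the box and the side lengths, one can select at most $2n$ children. Their labels, together with the membership of $x$ in each of them, determine whether $x\in A$. Both computations take time polynomial in $\log V$.*

*Proof.* Let $K=\lceil V^{1/(4n+4)}\rceil$.

**Case 1: Some side satisfies $a_j\le K^2$.** The children are the $a_j$ slices of $A$ on which $x_j$ is constant. There are $O(V^{1/(2n+2)})\le O(V^{\alpha_n/2})$ of them, and (b) and (c) are clear. By Lemma 1, each nonempty slice has $V(A')\lesssim V/a_j$. Since $a_j\lesssim V^{1/(n+1)}$,
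$$\sum_{A'}\mu(A')\lesssim a_j(V/a_j)^{\alpha_{n-1}}=a_j^{2/n}\,V^{(n-2)/n}\lesssim V^{\alpha_n}.$$

**Case 2: All sides exceed $K^2$.** Put $s=1/K$ and $m=n-1$. Rescale the box into $[0,1]^n$ by $x_j\mapsto(x_j+\frac12)/a_j$. Differences of its points now lie in the lattice $\Gamma=\prod_ja_j^{-1}\mathbb Z$. This lattice has covolume $1/V$, and all its spacings are at most $s^2$.

*Reduction to graphs.* Write points as $(x,y)\in\mathbb R^m\times\mathbb R$, and define
$$g(x)=\max_{u\in[-1,1]^m}\Big(u\cdot x+\min_{(x',y')\in A}(y'-u\cdot x')\Big).$$
The function $g$ is convex on $\mathbb R^m$, its subgradients lie in $[-1,1]^m$, and $|g|\le n$ on $[0,1]^m$. Its epigraph contains $A$.

We repeat this construction with each of the $2n$ signed coordinate axes as the upward direction. Every nonzero normal vector has a coordinate of largest absolute value, so every supporting halfspace of $A$ occurs in one of these constructions. Hence $\operatorname{conv}A$ is the intersection of the $2n$ epigraphs. We describe the children for one of them.

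*The total deviation from linearity is small.* Tile $[0,1]^m$ by $K^m$ cubes $Q$ of side $s$. Let $\ell_Q\le g$ be a supporting affine function at the centre $c_Q$, and put $e_Q=\max_Q(g-\ell_Q)$. The Lipschitz bound gives $e_Q\le ms$.

Let $\mathbf e_j$ be the coordinate vectors. The cube $Q$ lies in the convex hull of the points $c_Q\pm ms\,\mathbf e_j$. Since $g-\ell_Q$ is convex and nonnegative,
$$e_Q\le\sum_{j=1}^m\big(g(c_Q+ms\,\mathbf e_j)-2g(c_Q)+g(c_Q-ms\,\mathbf e_j)\big).$$
Sum the $j$-th term along a row of cubes in direction $j$. It telescopes to at most $2m$ first differences of $g$, each of absolute value at most $ms$. There are $K^{m-1}$ rows in each direction, so
$$\sum_Qe_Q\le2m^3s^{2-m}.\tag{2}$$

*The children.* By rounding the coefficients of $\ell_Q$ and raising its constant term, choose an affine function $\tilde\ell_Q$ with $O(\log V)$-bit rational coefficients such that, on $Q$,
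$$\ell_Q+e_Q\le\tilde\ell_Q\le\ell_Q+e_Q+O(s^2).$$
This function is the label of the child
$$A_Q=\{(x,y)\in A:\ x\in Q,\ y\le\tilde\ell_Q(x)\}.$$
Over all directions there are $2nK^m\lesssim V^{\alpha_n/4}$ children.

Given a point $(x,y)$ of the box, select a cube $Q$ containing $x$. Say that the point *passes* if $y>\tilde\ell_Q(x)$ or $(x,y)\in A_Q$. Every point of $A$ passes. Every point that passes lies in the epigraph of $g$. So a point of the box lies in $A$ exactly when it passes in all $2n$ directions. This proves (c).

*The size of the children.* Let $u$ be the gradient of $\ell_Q$. Points of $A_Q$ satisfy $\ell_Q(x)\le y\le\tilde\ell_Q(x)$. Therefore $\operatorname{conv}(A_Q-A_Q)$ lies in the slab
$$\|x\|_\infty\le s,\qquad|y-u\cdot x|\le e_Q+O(s^2).$$
Centre a fundamental cell of $\Gamma$ at each point of $\Gamma$ in this slab. These cells have disjoint interiors and sides at most $s^2$. They lie in a slab of the same form with larger constants, whose volume is $O(s^m(e_Q+s^2))$. By Lemma 1, each nonempty child satisfies
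$$V(A_Q)\lesssim Vs^m(e_Q+s^2).\tag{3}$$
In particular, $V(A_Q)\lesssim Vs^n\le V^{5/6}$, which proves (b).

By (2) and (3), we have $\sum_QV(A_Q)\lesssim VK^{-2}$. Hölder's inequality now gives
$$\sum_Q\mu(A_Q)\le\sum_QV(A_Q)^{\alpha_n}\lesssim K^{m(1-\alpha_n)}\,(VK^{-2})^{\alpha_n}=V^{\alpha_n},$$
because $m(1-\alpha_n)=2\alpha_n$. This proves (a). ∎

### A.4 Assembling the Table

Fix a small $\varepsilon>0$. We may assume that $V$ is large and $A$ is nonempty. Build a tree with root $A$, placing each node $B$ in an optimal frame. The node is a leaf if $\dim B\le1$ or $V(B)\le V^\varepsilon$. Otherwise, split it by Lemma 3, applied in dimension $\dim B$.

**Depth.** Along a branch, at most $n$ steps lower the dimension. Each of these multiplies $V(B)$ by at most a constant. Every other step replaces $V(B)$ by at most $V(B)^{6/7}$, since $V(B)>V^\varepsilon$ is large. The depth is therefore $O(1)$. By Lemma 3(a), the sum of $\mu(B)$ over all nodes is $O(V^{\alpha_n})$.

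**Length.** Each node stores its frame. A leaf of dimension at least two also stores the code of Lemma 2 for its convex hull, which takes $O(\mu(B))$ bits. An internal node stores an array of equal-length entries, one per child. Each entry holds a label and a pointer, which is null if the child is empty.

Frames, labels and pointers take $O(\log V)$ bits each. Charge them to the parent $B$. It has $O(\mu(B)^{1/2})$ children, and $\mu(B)\ge V^{\varepsilon/3}$, so its charge is $O(\mu(B))$. The whole table thus has $O(V^{\alpha_n})$ bits.

**Queries.** At a node $B$, reject the point unless it lies in $\operatorname{aff}B$ and the frame maps it into the box. Then proceed as follows.

- If $\dim B\le1$, accept, since the optimal box equals $\phi(B)$.
- At any other leaf, decode the polytope and test the point.
- At an internal node, recurse using Lemma 3(c).

A query visits $O(1)$ nodes and makes $O(1)$ reads. Its time is $O(V^{C\varepsilon})$, where $C$ depends only on $n$. Taking $\varepsilon=\eta/C$ proves Theorem 3. ∎

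## Appendix B. Upper Bounds in Theorems 1 and 2

From now on, $q$ is large. Bounded values of $q$ affect only the constants.

### B.1 From Tables to Networks

**Lemma 4.** *Suppose a fixed table algorithm runs in time at most $T$ on all inputs of a given length, which is at most $T$. Suppose it makes $O(1)$ reads from a given table of $M$ bits. Then, for $1\le p\le\infty$, a network of precision $p$ and size $O(\Lambda_p(M)+T^2)$ maps its input bits to its output bits.*

*Proof.* The computation between reads has a Boolean circuit with $O(T^2)$ gates. Each gate costs $O(1)$ parameters, as in [KZH25]. It remains to implement one read.

For an integer $0\le u<2^{i+1}$, the leading bit and the remainder are
$$\beta=\sigma\big(1-\sigma(2^i-u)\big),\qquad\sigma(u-2^i\beta).\tag{4}$$
So an integer with at most $p$ bits can be unpacked using $O(1)$ parameters per bit.

Let $B$ be the least power of two with $B^2\ge M$. For $0\le j<B$, let row $j$ consist of the $B+T$ table bits starting at position $jB$, padded with zeros. Every requested window lies in one row.

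From the high bits of the address, $O(B)$ gates compute the indicators $\chi_0,\dots,\chi_{B-1}$ of that row. Cut each row into at most $(B+T)/p+1$ words of at most $p$ bits, viewed as integers $w_{j,l}$. The sums $\sum_jw_{j,l}\chi_j$ are the words of the selected row. They use at most $B(B+T)/p+B$ weights. Unpacking them by (4) costs $O(B+T)$.

Finally, shift the row by the low bits of the address, starting with the most significant. After the bit of value $2^i$ has been processed, only $2^i+T$ positions are needed. The shift therefore costs $O(B+T\log B)$ gates. All these costs are $O(\Lambda_p(M)+T^2)$. ∎

When $p\ge q+1$, applying (4) to $Nx_j$ extracts the bits of $x\in G_q$ with $O(q)$ parameters. One affine node assembles the output from its bits.

### B.2 Convex Functions

Let $f$ be convex. For $0\le j\le q$, the set
$$A_j=\big\{(a,b)\in\{0,\dots,N\}^d\times\{0,\dots,2^j+1\}:\ b>2^jf(a/N)\big\}$$
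is a convex lattice set in a box with $\Theta(N^d2^j)$ points. The integers $y_j=\lfloor2^jf(a/N)\rfloor$ satisfy $y_{-1}=0$ and
$$y_j=2y_{j-1}+1-\mathbf 1\big[(a,2y_{j-1}+1)\in A_j\big].$$
So one membership test in each $A_j$ gives $\bar f_q(a/N)=y_q/N$.

Put $\alpha=\alpha_{d+1}=d/(d+2)$. Apply Theorem 3 with $\eta=\alpha/4$, and then Lemma 4. The $j$-th test costs $O(\Lambda_p(M_j))$, where
$$M_j=(N^d2^j)^\alpha=2^{\kappa_2q}\,2^{-\alpha(q-j)}.$$
These costs sum geometrically to $O(\Lambda_p(2^{\kappa_2q}))$. For concave $f$, use the complements of the $A_j$ in their boxes, which are convex lattice sets. ∎

### B.3 Smooth Functions

We need to store values on a set without storing the set itself. This is the retrieval problem [CKRT04]. We solve it with the powering construction of [AGHP92].

**Lemma 5.** *Let $E\subseteq\{0,\dots,U-1\}$ have $b$ elements. Every map $E\to\{0,1\}$ has a code of $O(b+\log U)$ bits, from which its value at any $x\in E$ can be computed in time polynomial in $b+\log U$.*

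*Proof.* Let $k=b+\lceil\log_2U\rceil$. The polynomials $\sum_{x\in I}X^x$, for nonempty $I\subseteq E$, have fewer than $2^bU\le2^k$ roots in total. Hence there is $\xi\in\mathbb F_{2^k}$ whose powers $\xi^x$, for $x\in E$, are linearly independent over $\mathbb F_2$. Some linear functional takes the prescribed values on these powers. Store this functional, $\xi$, and an irreducible polynomial defining the field. ∎

Let $f\in\mathcal F^r$ and $0\le t<1$. Choose $h=2^{-J}\asymp N^{-(d+1)/(d+r)}$. Put $M=h^{-d}$ and $\delta=Nh^r$. Then
$$M\asymp2^{\kappa_rq},\qquad\delta\lesssim1,\qquad N^d\delta\asymp M.$$
Fix a small $\varepsilon>0$.

**Step 1: An approximant.** On each dyadic cube of side $2^{-j}$, take $(r+1)^d$ equally spaced nodes. Round the values of $f$ at these nodes to multiples of $2^{-jr}$, and form the tensor-product interpolant. By Taylor's theorem, this polynomial is within $O(2^{-jr})$ of $f$ on the cube. Consequently, it determines each rounded nodal value of a child cube up to $O(1)$ further bits.

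Let $j_0=J-\lceil\varepsilon J\rceil$. For each cube of generation $j_0$, make a fixed-length record. It holds that cube's nodal values, in $O(q)$ bits, and the further bits for all its descendants down to generation $J$. Each record has $O(M^\varepsilon)$ bits, and together they have $O(M)$ bits. One read then suffices to evaluate, exactly, a piecewise polynomial $g$ with $|f-g|\lesssim h^r$.

**Step 2: The doubtful inputs.** Store an $O(q)$-bit rational $\tilde t$ within $\delta$ of $t$, and put $\gamma=Ng+\tilde t$. Then $|\gamma-(Nf+t)|\le C\delta$ for an integer constant $C$. Define
$$E=\{x\in G_q:\operatorname{dist}(\gamma(x),\mathbb Z)\le C\delta\}.$$
The algorithm can test membership in $E$ by evaluating $\gamma$. The correction $\lfloor Nf+t\rfloor-\lfloor\gamma\rfloor$ vanishes off $E$ and is bounded on $E$. Moreover,
$$|E|\le e(t):=\#\{x\in G_q:\operatorname{dist}(Nf(x)+t,\mathbb Z)\le2C\delta\},\qquad\int_0^1e(t)\,dt\lesssim N^d\delta\asymp M.\tag{5}$$

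**Step 3: The corrections.** Put $M'=M+e(t)$ and $b=\lceil M'^{\,\varepsilon}\rceil$, so that $q\lesssim b$. Number the points of $G_q$, sort $E$, and cut it into groups of $b$ consecutive points, the last possibly shorter. Apply Lemma 5 to each group and each of the $O(1)$ bits of the correction. Store the first points of the groups in a $b$-ary search tree.

This takes $O(M')$ bits. The search tree has depth $O(1/\varepsilon)$, so a query makes $O(1)$ reads. For small enough $\varepsilon$, the total time is $O(M'^{\,1/4})$. Lemma 4 now gives
$$S_{q,p}(f+t/N)\lesssim\Lambda_p\big(M+e(t)\big).\tag{6}$$

The upper bound in Theorem 2(i) follows because $M+e(0)\lesssim N^d$. The upper bound in (ii) follows from (5), (6) and the concavity of $\Lambda_p$. ∎

## Appendix C. Lower Bounds in Theorems 1 and 2

### C.1 Counting Networks

The following is the standard argument of Goldberg and Jerrum [GJ95].

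**Lemma 6.** *Fix $\kappa,c_0>0$, and let $M=2^{\kappa q}$. There is $c>0$ such that, for large $q$ and all $p\ge q+1$, networks of precision $p$ and size at most $c\Lambda_p(M)$ compute at most $2^{c_0M}$ maps $G_q\to\mathbb R_q\cap[0,2]$.*

*Proof.* Let $W=\lfloor c\Lambda_p(M)\rfloor$, so that $\log W\lesssim q$. After unused nodes are deleted, there are at most $W$ hidden nodes. So there are $2^{O(Wq)}$ architectures.

If $p\le\sqrt M$, then $W\le2cM/p$. Counting the weights gives $2^{O(Wp)}\le2^{O(cM)}$ networks.

If $p>\sqrt M$, then $W\le2c\sqrt M$. Fix an architecture. For each grid point and each of the at most $2^W$ activation patterns, the pre-activations and the output are polynomials of degree at most $W$ in the parameters. Take all these pre-activations, and all differences between an output and a value in $\mathbb R_q\cap[0,2]$. The signs of these $2^{O(W+q)}$ polynomials determine the computed map. By (E3), there are at most $2^{O(W(W+q))}\le2^{O(cM)}$ maps.

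In both cases, it suffices to take $c$ small. ∎

### C.2 Many Different Roundings

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. For a dyadic cube $Q$ of side $h$, let $\psi_Q$ be the rescaled copy on $Q$. For a family of bits $\omega=(\omega_Q)$, put
$$\Psi_\omega=c_1h^r\sum_Q\omega_Q\psi_Q.$$
Choose $c_1>0$ so small that all partial derivatives of $\Psi_\omega$ of order at most $r$ are bounded by $1/(8d^2)$.

Let $h$ be the least power of two for which $L=Nh/2$ satisfies $c_1Nh^r\ge L^{-d}$. Then $h^{-d}\asymp2^{\kappa_rq}$. For small enough $c_1$, the number $L$ is an integer and $L\ge4$.

Each $Q$ contains a cubical block of $L^d$ grid points on which $\psi_Q=1$. Call $Q$ *active* for a function $f_0$ if the fractional part of $Nf_0$ is at least $1-L^{-d}$ somewhere in this block. At such a point, the rounded value of $f_0+\Psi_\omega$ determines $\omega_Q$.

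**Theorem 1.** Take $r=2$, and let
$$f_0(x)=\frac12+\frac{|x|^2}{4d}-v\cdot x+\frac tN,\qquad(v,t)\text{ uniform in }[0,1]^{d+1}.$$
Each function $\max\{0,f_0+\Psi_\omega\}$ is convex and takes values in $[0,1]$. It equals $f_0+\Psi_\omega$ on $[0,\frac1{4d}]^d$, which contains $\Omega(h^{-d})$ of the cubes.

For distinct $a,a'\in\mathbb Z^d$, the variables $t-v\cdot a$ and $t-v\cdot a'$ are independent and uniform modulo $1$. Let $X$ count the points of a block at which the fractional part of $Nf_0$ is at least $1-L^{-d}$. Then $\mathbb EX=1$ and $\mathbb EX^2\le2$, so each cube is active with probability at least $1/2$.

For some $(v,t)$, therefore, $\Omega(h^{-d})$ of the cubes in $[0,\frac1{4d}]^d$ are active. This gives $2^{\Omega(2^{\kappa_2q})}$ distinct rounded convex functions, and Lemma 6 proves the lower bound.

The sets $\{(a,b)\in\{0,\dots,N\}^{d+1}:b>Nf(a/N)\}$ associated with these functions are distinct convex lattice sets. So the table length in Theorem 3 is also optimal for cubes. ∎

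**Theorem 2(i).** Let $\chi$ be a polynomial with prescribed values $\pm1$ on $G_q$. For small $\epsilon>0$, the function $\frac12+\epsilon\chi$ lies in $\mathcal F^r$, and its rounding determines these signs. There are $2^{(N+1)^d}$ choices of signs. Apply Lemma 6 with $\kappa=d$. ∎

**Theorem 2(ii).** Put $v=(L^{-1},L^{-2},\dots,L^{-d})$ and $f_\omega(x)=v\cdot x+\Psi_\omega(x)$. These functions lie in $\mathcal F^r$.

As $a/N$ runs over a block, $v\cdot a$ runs over all multiples of $L^{-d}$ modulo $1$. So every cube is active for $v\cdot x+t/N$, whatever the value of $t$. Hence the map
$$\omega\longmapsto\overline{(f_\omega+t/N)}_q$$
is injective for each $t$.

At a given grid point, $f_\omega$ takes at most two values as $\omega$ varies. Therefore at most $2(N+1)^d+1$ different such maps occur for $t\in[0,1)$.

By Lemma 6, we may choose $c$ so that at most $2^{h^{-d}/2}$ rounded functions have networks of size at most $c\Lambda_p(2^{\kappa_rq})$. The number of $\omega$ that admit such a network for some $t$ is then at most
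$$\big(2(N+1)^d+1\big)\,2^{h^{-d}/2}<2^{h^{-d}}.$$
So some $f_\omega$ requires a larger network for every $t$. ∎

## Appendix D. Proofs of the Applications

*Proof of Corollary 1.* Theorem 3, with $\eta=\alpha_n/4$, and Lemma 4 give the networks.

For Boolean circuits, replace the weighted row selection in Lemma 4 by Lupanov's grouping method. Split the $B$ row indicators into groups of $\lceil\frac12\log_2B\rceil$, and compute the OR of every subset of each group. This takes $O(B^{3/2})$ gates. Each bit of the selected row is then an OR of $O(B/\log B)$ of these values. Since $T\lesssim M^{1/4}$, the total is $O(B^2/\log B)=O(M/q)$.

For the lower bounds, Appendix C.2 with $d=n-1$ supplies $2^{\Omega(M)}$ distinct indicators. Apply Lemma 6 in dimension $n$ for networks. For circuits, note that there are only $2^{O(s\log(s+q))}$ circuits with $s$ gates. ∎

*Proof of Corollary 2.* Sums and minima of concave functions are concave. Apply Theorem 1. ∎

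*Proof of Corollary 3.* Let $t_q$ be the fractional part of $N\tau$, which is uniformly distributed on $[0,1)$. The roundings of $f+\tau$ and $f+t_q/N$ differ by a constant in $\mathbb R_q$, which costs $O(1)$ parameters. By (5) and Markov's inequality, $e(t_q)>q^2M$ has probability $O(q^{-2})$. The Borel–Cantelli lemma and (6) complete the proof. ∎

## Appendix E. Quoted Results

**(E1)** (Minkowski, Mahler; see [Cas59].) For every norm $w$ on $\mathbb R^n$ with unit ball $U$, the lattice $\mathbb Z^n$ has a basis with $\prod_jw(\xi_j)\le C_n/\operatorname{vol}U$.

**(E2)** (Mahler, Blichfeldt; see [Cas59].) Every origin-symmetric convex body $D\subset\mathbb R^n$ satisfies $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge c_n>0$ and $\#(D\cap\mathbb Z^n)\ge2^{-n}\operatorname{vol}D$.

**(E3)** (Warren; see [GJ95].) Any $s\ge W$ real polynomials of degree at most $k$ in $W$ variables realize at most $(8eks/W)^W$ sign patterns in $\{-,0,+\}^s$.

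**(E4)** In fixed dimension, the vertices and exact volume of a polytope given by rational inequalities can be computed in polynomial time, by vertex enumeration and triangulation.
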